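\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\seal}{\mathrm{seal}}
\newcommand{\DTIME}{\mathrm{DTIME}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{Computing behind Cut Points:\\ the Exact Power of a Bounded Visible Heap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive pointer program can be model checked if its visible heap, the part
reachable from the variables in scope, never exceeds $k$ objects. One might
expect the cost to be polynomial in the number of visible heaps. For fixed sets
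of variables and fields this number is $2^{\Theta(k\log k)}$, or only
$k^{\Theta(1)}$ if there is a single field. We show that the expectation fails,
because a procedure can leave far more data behind its cut points than it can see.

We work in the language Shylock of Rot et al., with fixed and sufficiently large
sets of variables and a fixed set of fields. With at least two fields, the
worst-case size of a precise pushdown abstraction and the worst-case time for
checking an invariant are both $2^{\Theta(k^2\log k)}$, up to factors polynomial
in the program. With one field both are $2^{\Theta(k\log k)}$. The lower bounds
use nondeterministic choice and need no complexity assumption. We also determine
the expressive power of such programs when they are given a read-only input. In
particular, programs with one field and a polynomially bounded visible heap
accept exactly the class P if they are deterministic, and exactly EXPTIME if
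they may be nondeterministic.
\end{abstract}

\section{Introduction}

Bounding the visible heap is an attractive way to make the verification of
recursive pointer programs decidable~\cite{BFQ07,Rot12}. It restricts neither the
depth of recursion nor the number of allocated objects. Rot, As\u{a}voae,
de Boer, Bonsangue and Lucanu~\cite{Rot12} develop this approach for a small
language, Shylock. They translate programs into pushdown systems whose control
locations are heaps. To reconnect a callee with its caller they record the
\emph{cut points}, the objects at which the rest of the heap enters the part
passed to the callee. They name the expressive power of programs with a bounded
visible heap as a subject for further work.

Here we determine that expressive power, and with it the limit to which any such
translation can be improved. With fixed sets of variables and fields, a visible
heap of $k$ objects holds $\Theta(\sigma(k))$ bits, where
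\[
\sigma(k)=\begin{cases}\log k&\text{if there is one field,}\\
k\log k&\text{if there are at least two.}\end{cases}
\]
By Cook's theorem~\cite{Cook71}, a machine with a stack and $s\geq\log n$ bits of
memory has the power of time $2^{O(s)}$, whether it is deterministic or not. This
suggests the answer $2^{O(\sigma(k))}$. We prove that it is correct for
deterministic programs, but that in a nondeterministic program \emph{every cut
point is worth as much memory as the entire visible heap}. Consider programs with
a read-only input of length $n$, with $O(k)$ visible objects and $O(c)$ cut points
per call, where $1\leq c\leq k$ are constructible functions of $n$ and
$\sigma(k)=\Omega(\log n)$. They accept exactly the following classes
(Theorem~\ref{thm-power}).
\[
\begin{array}{l|l|l}
 &\text{one field}&\text{two or more fields}\\ \hline
\text{deterministic}&\DTIME(k^{O(1)})&\DTIME(2^{O(k\log k)})\\
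\text{nondeterministic}&\DTIME(k^{O(c)})&\DTIME(2^{O(ck\log k)})\\
\text{nondeterministic, cut points unrestricted}&\DTIME(2^{O(k\log k)})&\DTIME(2^{O(k^2\log k)})
\end{array}
\]

For the lower bounds, $k$ suspended procedures each keep a reference to one
empty object, and a callee receives all these objects in a list. It attaches $k$
fresh objects to each in turn and then lets go of it. In this way it returns
$k^2$ objects, although no procedure ever sees more than $O(k)$. The data can be
read only once, in stack order, but we show that this suffices to simulate an
alternating machine with that much memory. For the upper bounds we face the
opposite difficulty, as the hidden data can grow without bound. We identify
$O(ck)$ objects outside of which the callee's part of the heap can never be seen
again without violating the bound.

\paragraph{Structure of the paper}
After a discussion of earlier work, Section~\ref{sec-lang} recalls the language.
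Section~\ref{sec-prune} constructs a pushdown abstraction and proves it correct.
Section~\ref{sec-hide} presents the programs that show it to be optimal.
Section~\ref{sec-mc} derives the results on expressive power and model checking,
and Section~\ref{sec-concl} concludes.

\paragraph{Related work}
Visible heaps were used by Bouajjani, Fratani and Qadeer~\cite{BFQ07} to decide
context-bounded reachability, and in~\cite{Rot12} to check temporal properties.
Rot, de Boer and Bonsangue~\cite{RBB13} later showed that programs with bounded
visible heaps can be simulated by programs without fields. These are results on
decidability and simulation, and we know of no earlier tight bounds in terms of
$k$. The precise relation to~\cite{Rot12} is discussed at the end of
Section~\ref{sec-mc}. Programs without fields are close to pushdown register
automata, whose reachability problem is EXPTIME-complete when the number of
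registers is part of the input~\cite{MRT17}. Our lower bounds hold for a fixed
number of variables.

Cut points and procedure-local heaps are due to Rinetzky et al.~\cite{RBRSW05}.
Our call and return rules are those of~\cite{RBRSW05,Rot12}, taken up to
isomorphism; the pruning step is our addition. Shape analyses often bound or
exclude cut points~\cite{GBC06,KRRSWY13}. Theorem~\ref{thm-power} measures what
such a restriction saves for an exact analysis.

Cook's principle that a stack makes nondeterminism superfluous carries over to
first-order cons-free programs~\cite{Bon06}. Kop and Simonsen~\cite{KS17} showed
that it fails for higher-order ones, and theirs is the closest precedent for our
separation. Our programs are first-order, and the cause is aliasing. We use three
known ingredients: the characterization of time by alternating
space~\cite{CKS81}, the fact that $k$ pointers can store $k\log k$
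bits~\cite{vEB89}, and the grammar lower bound for the copy
language~\cite{Fil11}.

\section{Shylock: visible heaps and cut points}\label{sec-lang}

We follow the concrete semantics of~\cite{Rot12}. Fix finite sets $G$ of global
variables, $L$ of local variables and $F\neq\emptyset$ of fields. The variable
$\nil\in G$ is never assigned. Constants in asymptotic bounds may depend on these
three sets. Logarithms are binary, and $k\geq2$. A program $P$ is a finite set of
declarations $p::B$, with an initial procedure $p_0$, where
\[
\begin{array}{rcl}
B&::=&\mathrm{skip}\mid x:=y\mid x:=y.f\mid x.f:=y\mid x:=\new\\
 &&\mid\ [x=y]B\mid[x\neq y]B\mid B+B\mid B;B\mid p .
\end{array}
\]
The first two statements are derived forms in~\cite{Rot12}. We write
``\textbf{if} $e$ \textbf{then} $B_1$ \textbf{else} $B_2$'' for
$[e]B_1+[\neg e]B_2$. A program is \emph{deterministic} if $+$ occurs only in this
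form. Loops are tail-recursive procedures.

A \emph{heap} $H$ consists of a finite set of objects and a value for every
variable and for every field of every object. A value is an object or $\bot$; we
do not count $\bot$ as an object. For a set $X$ of variables and objects,
$\R_H(X)$ is the set of objects reachable from $X$ along zero or more fields. A
\emph{configuration} is a pair $\langle H,\Gamma\rangle$, where $\Gamma$ is a
stack of statements and \emph{frames}. A frame $\lambda$ records values of the
local variables $\bar l$. For a declaration $p::B$, call and return are given by
\[
\langle H,p\bullet\Gamma\rangle\longrightarrow
\langle H[\bar l:=\bar\bot],B\bullet H|_L\bullet\Gamma\rangle,
\qquad
\langle H,\lambda\bullet\Gamma\rangle\longrightarrow
\langle H[\bar l:=\lambda(\bar l)],\Gamma\rangle .
\]
The other statements have their usual meaning. A new object has all fields
$\bot$, and reading a field of $\bot$ gives $\bot$. A false guard blocks, as does
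an update of a field of $\bot$. Computations start with the empty heap and the
stack $p_0$. They \emph{terminate} when the stack is empty.

To speak of languages we allow a read-only input $w\in\{0,1\}^n$ between end
markers. There are statements that move the input head left or right, and guards
that test the scanned symbol. The head position is part of the configuration,
although we omit it from the notation. A program \emph{accepts} $w$ if some
computation on $w$ terminates. We also allow two variants of skip that
\emph{print} $0$ and $1$.

\begin{definition}
In a configuration $\langle H,\Gamma\rangle$, an object is \emph{visible} if it
lies in $\R_H(G\cup L)$. It is \emph{accessible} if it is reachable from a
variable or from a value in a frame. A \emph{cut point} is an object of $\R_H(G)$
that is referenced by a local variable, by a frame, or by a field of an
accessible object outside $\R_H(G)$. The cut points of a call are those of the
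configuration that executes it.
\end{definition}

\begin{definition}
A computation is \emph{$k$-bounded} if each of its configurations has at most $k$
visible objects. A program is \emph{$k$-bounded}, on a given input, if all its
computations are. It is \emph{$(k,c)$-bounded} if in addition all its calls have
at most $c$ cut points. For any program $P$ and input, $\mathcal T_k(P)$ is the
transition system formed by the $k$-bounded computations.
\end{definition}

Cut points are visible, so every $k$-bounded program is $(k,k)$-bounded. All our
bisimulations are strong. They preserve the visible heap up to isomorphism, the
head position, and the next action (a statement, a return, or termination).

\section{Pruning the semantics}\label{sec-prune}

A pushdown abstraction has to keep track of objects behind the cut points,
because a caller may see them after a return. A bound on the visible heap does
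not bound their number.

\begin{example}\label{ex-unbounded}
Let $g,t$ be global and $x$ local, and consider
\[
\begin{array}{ll}
p_0::g:=\new;\ x:=g;\ r &\qquad r::q;\ \id{loop}\\
q::\mathrm{skip}+(t:=\new;\ g.f:=t;\ g:=t;\ q)&\qquad \id{loop}::\id{loop}
\end{array}
\]
The program is $2$-bounded, since $p_0$ never resumes. The first object is a cut
point of the call to $r$. When $q$ returns to $r$, a list of arbitrary length
hangs from this cut point. \qed
\end{example}

We cannot simply abandon a cut point from which more than $k$ objects are
reachable. Part of that structure may become visible through another cut point
and be unlinked before the first is seen. The construction below allows for this.

\paragraph{Sealing}
Fix $k$. We allow objects to be marked as \emph{sealed}; the transition rules
ignore the marks. A configuration is \emph{admissible} if it has at most $k$
visible objects and none of them is sealed. In this section we consider only
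steps between admissible configurations. Starting from the initial
configuration, these steps form exactly $\mathcal T_k(P)$. For a set $D$ of
objects, $\seal_D(\gamma)$ is obtained from the configuration $\gamma$ by marking
the objects of $D$ and setting their fields to $\bot$. An object is \emph{lost}
in an admissible $\gamma$ if it is visible in no configuration reachable from
$\gamma$, including $\gamma$ itself.

For a heap $H$ and a tuple $K$ of objects, define $W(H,K)$ as follows. Start with
$W=\R_H(G\cup L)$. As long as some $o\in K\setminus W$ satisfies
\[
|\R_H(\{o\})\setminus W|\leq k ,
\]
take the first such $o$ and add $\R_H(\{o\})$ to $W$. The result is closed under
fields. Each entry of $K$ is used at most once, so if at most $k$ objects are
visible then
\begin{equation}\label{eq-W}
|W(H,K)|\leq(|K|+1)\,k .
\end{equation}

\paragraph{Local heaps}
A \emph{local heap} $\Lambda=(H,K)$ is a heap with a tuple $K$ of distinct
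objects, its \emph{pins}, such that every object is reachable from a variable or
a pin. Pins play the role of the cut point variables of~\cite{Rot12}. Local heaps
are taken up to isomorphism. The \emph{purely local part} $\Lambda^\diamond$
consists of the objects outside $\R_H(G)$. We use two policies for choosing the
pins of a callee:
\begin{itemize}
\item $\id{cp}(\Lambda)$ lists the objects of $\R_H(G)$ that are pins, values of
local variables, or values of fields of objects in $\Lambda^\diamond$;
\item $\id{all}(\Lambda)$ lists all objects of $\R_H(G)$.
\end{itemize}
Both lists are in depth-first order from the global variables, for a fixed order
of variables and fields. Let $\pi$ be either policy.

An \emph{abstract configuration} consists of a local heap and a stack of
statements and local heaps. Statements other than calls act on the current local
heap as before. The remaining rules are
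\[
\langle\Lambda,p\bullet\Gamma\rangle\longrightarrow
\langle\id{enter}(\Lambda),B\bullet\Lambda\bullet\Gamma\rangle,
\qquad
\langle\Lambda',\Lambda\bullet\Gamma\rangle\longrightarrow
\langle\Lambda'\oplus\Lambda,\Gamma\rangle .
\]
Here $\id{enter}(\Lambda)$ is the restriction of $\Lambda$ to $\R_H(G)$, with
local variables $\bot$ and pins $\pi(\Lambda)$. The local heap
$\Lambda'\oplus\Lambda$ is the disjoint union of $\Lambda'$ and
$\Lambda^\diamond$. It takes its global variables from $\Lambda'$, and its local
variables and pins from $\Lambda$. Every local variable or pin of $\Lambda$, and
every field in $\Lambda^\diamond$, that referred to the $i$-th entry of
$\pi(\Lambda)$ is redirected to the $i$-th pin of $\Lambda'$. The number of pins
stays the same during an activation, so this is well defined.

After every step we discard the objects that are unreachable from the variables
and pins. The step is allowed only if the result $(H,K)$ is admissible. We then
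\emph{prune} it: we seal all objects outside $W(H,K)$ and again discard the
unreachable ones.

\paragraph{Correctness}
We first show that lost objects can be sealed, and then that pruning seals only
lost objects.

\begin{lemma}\label{lm-seal}
The pairs $(\gamma,\seal_D(\gamma))$, where $\gamma$ is admissible and all objects
of $D$ are lost in $\gamma$, form a bisimulation. Every cut point of
$\seal_D(\gamma)$ is a cut point of $\gamma$.
\end{lemma}

\begin{proof}
The two configurations have the same stack and the same visible heap. A step
reads and writes fields of visible or fresh objects only. So, disregarding
admissibility, the same steps are enabled in both, and they lead to a pair
$\delta$, $\seal_D(\delta)$. Suppose one of these is admissible. Then no object of
$D$ is visible in it, because $D$ is lost in the first case and sealed in the
second. A shortest path from a variable into $D$ uses no field of an object in
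$D$, so no object of $D$ is visible in the other either. Hence they have the same
visible heap, both are admissible, and $D$ is lost in $\delta$. The last claim
holds since sealing $D$ leaves $\R_H(G)$ unchanged and only removes references.
\end{proof}

\begin{lemma}\label{lm-lost}
Let $\gamma=\langle H,\Gamma\rangle$ be admissible, let $K$ be a tuple of objects,
and put $U=\R_H(G\cup L\cup K)$. Suppose that every reference into $U$ from a
frame or from an object outside $U$ ends in $K$. Then all objects of
$U\setminus W(H,K)$ are lost in $\gamma$.
\end{lemma}

\begin{proof}
Write $W=W(H,K)$ and $D=U\setminus W$. Since $W$ contains the visible objects and
is closed under fields, $\gamma$ has the following property:
\begin{quote}
$(*)$ every reference into $D$ from a variable, a frame, or an object outside $D$
ends in $K\setminus W$.
\end{quote}
Suppose that some run from $\gamma$ makes an object of $D$ visible, and let
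$\delta$ be the first configuration in which this happens. No step up to $\delta$
changes a field of an object in $D$. Every reference written by these steps points
to an object that was visible before the step, points to a fresh object, or is
copied from a frame. Thus $(*)$ holds in $\delta$, and some $o\in K\setminus W$ is
visible there.

As $W$ is closed under fields, every object of $\R_H(\{o\})\setminus W$ is reached
from $o$ in $H$ by a path inside $D$. These paths are still present in $\delta$.
The construction of $W$ stopped without adding $o$, so there are more than $k$
such objects. This contradicts the admissibility of $\delta$.
\end{proof}

\begin{lemma}\label{lm-bisim}
Under either policy, the abstract semantics is bisimilar to $\mathcal T_k(P)$. If
all calls in $\mathcal T_k(P)$ have at most $c$ cut points and $\pi=\id{cp}$, then
all reachable local heaps have at most $c$ pins.
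\end{lemma}

\begin{proof}
Write $\gamma\approx\gamma'$ if two admissible configurations become isomorphic
when their inaccessible objects are deleted. This is a bisimulation. Let
$\succeq$ be the transitive closure of the union of $\approx$ and the relation of
Lemma~\ref{lm-seal}. It is again a bisimulation, and $\gamma\succeq\gamma'$
implies that $\gamma'$ has no more cut points than $\gamma$.

From an abstract configuration $\xi$ we assemble a configuration $\sem{\xi}$.
Going down the stack, glue on the purely local part of each stacked local heap as
in $\oplus$, without discarding anything. Keep the current values of all
variables, and replace each stacked local heap by the frame of its redirected
local variables. By construction, all references into the current local heap
from frames or from other objects end in its pins. So $\sem{\xi}$ has the same
visible heap as $\xi$. It satisfies the hypothesis of Lemma~\ref{lm-lost}, with
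$K$ the current pins and $U$ the objects of the current local heap.

Before pruning, the steps of $\xi$ are exactly the steps of $\sem{\xi}$, up to
$\approx$. A statement other than a call touches only visible or fresh objects. A
call splits $\Lambda$ into $\id{enter}(\Lambda)$ and $\Lambda^\diamond$. These glue
back to $\Lambda$, because no field leads from the former to the latter and
$\pi(\Lambda)$ includes $\id{cp}(\Lambda)$. A return performs the first gluing. A
discarded object is inaccessible, since references from outside enter through
pins. Finally, if $\xi''$ is the result of pruning $\xi'$, then
$\sem{\xi'}\succeq\sem{\xi''}$ by Lemma~\ref{lm-lost}. Hence the pairs
$(\gamma,\xi)$ with $\gamma\succeq\sem{\xi}$ form a bisimulation, and it relates
the initial configurations.

For $\pi=\id{cp}$ we show, by induction on the run, that at each call the entries
of $\id{cp}(\Lambda)$ are cut points of $\sem{\xi}$. Each pin of $\Lambda$ was a
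cut point when the current procedure was called. The reference witnessing this,
and a path making its source accessible, lay outside the part passed to the
callee. They have been on the stack, unchanged, ever since. So each pin is
referenced by a frame or by an accessible object outside $\Lambda$. It follows
that all objects of $\Lambda$ are accessible and that all entries of
$\id{cp}(\Lambda)$ are cut points. There are at most $c$ of them, since
$\gamma\succeq\sem{\xi}$ for some $\gamma$ in $\mathcal T_k(P)$ executing the same
call.
\end{proof}

\begin{lemma}\label{lm-count}
A pruned local heap with at most $c\leq k$ pins has $O((c+1)k)$ objects. It has a
canonical description of $O((c+1)\sigma(k))$ bits, computable in time $\poly(k)$.
\end{lemma}

\begin{proof}
After pruning, every object lies in $W$, is a pin, or is the value of a field of
an object in $W$. So the first claim follows from~\eqref{eq-W}. Number the
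objects in depth-first order from the variables and pins; a number takes
$O(\log k)$ bits. If $|F|\geq2$, list all values and marks. If $|F|=1$, follow the
field from each variable and pin in turn. Record how many objects are met for the
first time, and whether the path then ends in $\bot$, has ended at a sealed
object, or continues with an object already numbered, and which one. This takes
$O(\log k)$ bits for each variable and pin.
\end{proof}

\begin{theorem}[Abstraction]\label{thm-upper}
Let $0\leq c\leq k$, and suppose that all calls in $\mathcal T_k(P)$ have at most
$c$ cut points; this always holds for $c=k$. Then $\mathcal T_k(P)$ is bisimilar
to a pushdown system whose heaps have $O((c+1)k)$ objects. For an input of length
$n$, this system can be constructed in time
$\poly(|P|,n)\cdot2^{O((c+1)\sigma(k))}$.
\end{theorem}

\begin{proof}
The control locations are the pruned local heaps with at most $c$ pins, paired
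with head positions. The stack symbols are these local heaps and the
substatements of $P$. The rules are the abstract steps between them. By
Lemma~\ref{lm-bisim} no reachable step is omitted. By Lemma~\ref{lm-count} the
rules can be listed within the stated time, by running through all descriptions
of the given length. Including some unreachable local heaps does no harm.
\end{proof}

For deterministic programs the factor $c+1$ can be avoided. A call may return a
lot of data, but that data is a function of the little it received. This permits
memoization in the manner of~\cite{Cook71}.

\begin{theorem}\label{thm-det}
For deterministic $P$ and an input of length $n$, one can decide in time
$\poly(|P|,n)\cdot2^{O(\sigma(k))}$ whether some $k$-bounded computation
terminates.
\end{theorem}

\begin{proof}
Use the policy $\id{all}$. Local heaps then have at most $k$ pins, and so
$O(k^2)$ objects. An \emph{entry} consists of a procedure, together with the head
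position and the local heap with which its body starts. That local heap is
determined by the visible heap, since the pins list all its objects in canonical
order. By Lemma~\ref{lm-count} with $c=0$, there are at most
$|P|(n+2)2^{O(\sigma(k))}$ entries.

Execute the abstract semantics, taking the enabled branch of each conditional.
For each entry, store the local heap and head position at the end of the body,
and reuse them if the entry occurs again. Reject if a step is blocked or not
admissible. Also reject if an entry recurs while its own evaluation is pending,
since the computation then diverges. Each entry is evaluated once. Bodies contain
no loops, so it takes $O(|P|)$ steps of its own, each costing $\poly(|P|,k)$ time
and a table lookup.
\end{proof}

\section{Hiding data behind cut points}\label{sec-hide}

We now show that the objects retained by pruning can all be put to use, up to a
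constant factor. In this section $k$ is a power of two, $b=\sigma(k)$, and
$1\leq m=O(k)$.

\paragraph{Blocks}
A \emph{counter} with value $j$ is an $f$-list of $j$ objects. If $|F|=1$, a
\emph{block} is a counter with value less than $k$. If there is a second field
$f'$, a block is an $f$-list $o_0,\ldots,o_{k-1}$ with $o_i.f'=o_{j_i}$; it stores
the $k$ numbers $j_i<k$. In both cases a block has at most $k$ objects, refers to
nothing outside itself, and encodes a string of $b$ bits.

Some global variables are designated as \emph{work variables}, and the objects
reachable from them form the \emph{work heap}. A \emph{routine} is a procedure
that, together with the procedures it calls, uses only work variables and $\nil$.

\begin{lemma}\label{lm-tm}
Given a counter with value $k$, a Turing machine with $O(b)$ bits of work space
can be simulated by a routine, independent of $k$, with a work heap of $O(k)$
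objects. The routine is deterministic if the machine is. It can read blocks held
in work variables, deliver fresh blocks, and keep its tape between invocations.
\end{lemma}

\begin{proof}
Counters can be incremented, decremented and tested for zero. With a constant
number of auxiliary counters of value $O(k)$ they can therefore be copied, halved
and doubled. This gives read and write access to any chosen bit of a number less
than $k$. In a block with two fields, $j_i$ is read by counting the steps from
$o_0$ to $o_i.f'$, and is written by walking $j_i$ steps from $o_0$. The tape is
kept in a constant number of blocks, and the state and head positions in a
constant number of counters.
\end{proof}

Routines clear their auxiliary variables before they finish. Thus a delivered
block is referenced only by the variable in which it is delivered.

\paragraph{Mailboxes}
A \emph{mailbox} is an object used as follows. Empty mailboxes are linked through
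$f$ into a list, headed by a global variable $\id{out}$. The macro
\[
\id{post}\ \equiv\ t:=\id{out};\ \id{out}:=t.f;\ t.f:=a_3;\ a_3:=\nil;\ t:=\nil
\]
removes the first mailbox from the list and \emph{fills} it with the block held
in $a_3$. Neither is then reachable from a global variable. Below,
$a_1,a_2,a_3$ and the counter $\id{depth}$ are work variables, the globals
$\id{out},\id{in}_1,\id{in}_2,t$ are not, and $x,y$ are local.

\begin{example}\label{ex-copy}
The program $P_{k,m}$ builds counters for $k$ and $m$ by repeated doubling and
incrementing, sets $\id{depth}:=m$, and calls
\[
\begin{array}{ll}
\id{copy}::&\textbf{if }\id{depth}\neq0\textbf{ then}\\
&\quad x:=\new;\ x.f:=\id{out};\ \id{out}:=x;\ \id{depth}:=\id{depth}-1;\ \id{copy};\\
&\quad a_1:=x.f;\ x.f:=\nil;\ \text{print the bits of }a_1\\
&\textbf{else}\\
&\quad\text{repeat $m$ times: (guess a block }a_3;\ \text{print its bits};\ \id{post}).
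\end{array}
\]
The activation entered with $\id{depth}=i\geq1$ holds the $i$-th mailbox of the
final list. The innermost activation prints blocks $u_1,\ldots,u_m$ and posts them
in this order. The others then resume in the order $i=1,\ldots,m$ and print the
same blocks again. So the terminating computations print exactly the words $uu$
with $u\in\{0,1\}^{mb}$.

At any time the visible heap consists of the work heap, at most $m$ mailboxes,
and at most one block attached to a mailbox. Blocks are moved into and out of the
work heap by code that contains no call, so at a call only mailboxes can be cut
points. \qed
\end{example}

We regard a pushdown system whose rules may print a bit as an automaton for the
words printed by its terminating runs. Its size is the total length of its rules.

\begin{theorem}[Succinctness]\label{thm-size}
For $k$ a power of two and $1\leq m\leq k$, the program $P_{k,m}$ has a fixed number
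of variables, has size $O(\log k)$, and is $(O(k),m)$-bounded. Every pushdown
system that prints the same words has size $2^{\Omega(m\sigma(k))}$.
\end{theorem}

\begin{proof}
The first claim was shown in Example~\ref{ex-copy}. For the second we recall the
standard argument for the copy language (see~\cite{Fil11}). Put $N=mb$. A pushdown
automaton can be converted into a grammar in Chomsky normal form of polynomial
size. Take such a grammar for $\{uu\mid u\in\{0,1\}^N\}$.

In a parse tree of $uu$, descend into the child with the longer yield until the
yield $y$ has length at most $N$. Then $|y|>N/2$. Let $A$ be the nonterminal reached
and $j$ the position of $y$. If $A$ also derives $y'$, then replacing $y$ by $y'$
gives a word of the language. Hence $|y'|=|y|$. The positions outside $y$ meet
every residue class modulo $N$, so $y'=y$. Thus $(A,j)$ determines more than $N/2$
bits of $u$, and there are at least $2^{N/2}/(2N)$ nonterminals.
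\end{proof}

So Theorem~\ref{thm-upper} is optimal up to the constant in the exponent, even if
bisimilarity is weakened to equality of printed words.

\begin{corollary}\label{cor-objects}
Let $|F|\geq2$, and consider systems that print the same words as the
$O(k)$-bounded program $P_{k,k}$.
\begin{enumerate}
\item Suppose a pushdown system has rules of bounded length, and its control
locations and stack symbols are statements of $P_{k,k}$ or local heaps with at most
$N$ objects. Then $N=\Omega(k^2)$.
\item A program without fields, of size $2^{O(k\log k)}$, needs $\Omega(k^2)$
variables.
\end{enumerate}
\end{corollary}

\begin{proof}
The system in (1) has size $\poly(\log k)\cdot2^{O(N\log N)}$, so
$N\log N=\Omega(k^2\log k)$. A program $Q$ with $v$ variables and no fields has at
most $v$ visible objects. The rules of Section~\ref{sec-prune} apply to it without
pruning, and give local heaps with at most $v$ pins and $2v$ objects. The resulting
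system has size $\poly(|Q|)\cdot2^{O(v\log v)}$, so $v\log v=\Omega(k^2\log k)$.
\end{proof}

\paragraph{Computing with hidden data}
Example~\ref{ex-copy} only stores and retrieves. To compute, we let a procedure
consume two hidden strings while it produces a third. A \emph{message} is a
sequence of $m$ blocks, that is, a string of $mb$ bits. A \emph{checker} is a
deterministic Turing machine with $O(b)$ work space and access to the input. It
receives three messages $u,v,z$ as the sequence of triples
$(u_1,v_1,z_1),\ldots,(u_m,v_m,z_m)$. It then accepts or rejects, and also reports
whether $z$ equals a distinguished nonzero message $z^*$. The set of
\emph{derivable} messages is the least set that contains $0^{mb}$, and that
contains $z$ whenever it contains $u,v$ such that the checker accepts $(u,v,z)$.

\begin{lemma}\label{lm-gen}
For every checker there is a program which, started with counters for $k$ and
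$m=O(k)$, is $(O(k),3m)$-bounded and has a terminating computation if and only if
$z^*$ is derivable.
\end{lemma}

\begin{proof}
Lemma~\ref{lm-tm} provides three routines. The routine $\id{start}$ resets the
checker. The routine $\id{step}$ guesses a fresh block $a_3$, feeds
$(a_1,a_2,a_3)$ to the checker, and clears $a_1$ and $a_2$. The routine
$\id{finish}$ blocks unless the checker accepts, and records in a work variable
$\id{goal}$ whether $z=z^*$. In addition, the procedure $\id{zero}$, which uses no
local variables, posts $m$ zero blocks and sets $\id{goal}$ to false. Define
\[
\begin{array}{ll}
\id{gen}::&\id{zero}+(\id{depth}:=m;\ \id{stage};\ \id{finish})\\[4pt]
\id{stage}::&\textbf{if }\id{depth}\neq0\textbf{ then}\\
&\quad x:=\new;\ x.f:=\id{in}_1;\ \id{in}_1:=x;\\
&\quad y:=\new;\ y.f:=\id{in}_2;\ \id{in}_2:=y;\\
&\quad\id{depth}:=\id{depth}-1;\ \id{stage};\\
&\quad a_1:=x.f;\ x.f:=\nil;\ a_2:=y.f;\ y.f:=\nil;\ \id{step};\ \id{post}\\
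&\textbf{else}\\
&\quad x:=\id{out};\ y:=\id{in}_2;\ \id{out}:=\id{in}_1;\ \id{in}_1:=\nil;\ \id{in}_2:=\nil;\ \id{gen};\\
&\quad\id{out}:=y;\ y:=\nil;\ \id{gen};\\
&\quad\id{out}:=x;\ x:=\nil;\ \id{start}
\end{array}
\]
The main procedure builds a list of $m$ empty mailboxes in $\id{out}$, calls
$\id{gen}$, and blocks unless $\id{goal}$ is true.

\emph{Behaviour.} A call of $\id{gen}$ is \emph{regular} if
$\id{in}_1=\id{in}_2=\nil$ and $\id{out}$ heads a list $h_1,\ldots,h_m$ of empty
mailboxes, disjoint from the work heap. We claim that all calls of $\id{gen}$ nested
in a regular call are regular, and that when a regular call returns:
\begin{itemize}
\item $\id{out}=\id{in}_1=\id{in}_2=\nil$, and each $h_i$ is filled with a fresh
block $z_i$ that is referenced only by $h_i$;
\item $z=z_1\cdots z_m$ is derivable, and $\id{goal}$ is true if and only if $z=z^*$.
\end{itemize}
Moreover, every derivable $z$ is a possible outcome. Note that such a call cannot
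change any other existing mailbox, or any block already posted, since these are
not reachable from the global variables.

For the branch $\id{zero}$ the postcondition is clear. In the other branch, let
$S_m,\ldots,S_0$ be the nested activations of $\id{stage}$, indexed by the value of
$\id{depth}$ on entry. For $i\geq1$, activation $S_i$ creates mailboxes $d_i,e_i$ and
keeps them in $x,y$. When $S_0$ starts, $\id{in}_1$ heads the list
$d_1,\ldots,d_m$ and $\id{in}_2$ heads $e_1,\ldots,e_m$. Activation $S_0$ saves the
$h$-list in $x$. It makes a regular call on the $d$-list and then one on the
$e$-list. By induction on the length of the computation, if these calls return then
they have filled the lists with derivable messages $u$ and $v$. Now $S_0$ puts the
$h$-list back into $\id{out}$ and resets the checker.

Next $S_1,\ldots,S_m$ resume in this order, with no call of $\id{gen}$ in between.
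Activation $S_i$ takes $u_i$ from $d_i$ and $v_i$ from $e_i$, guesses $z_i$, advances
the checker, and posts $z_i$ to $h_i$. So $\id{finish}$ succeeds exactly when the
checker accepts $(u,v,z)$, which gives the postcondition. All guesses are free, so
every derivable message is an outcome, by induction on its derivation. This proves
the statement about termination.

\emph{Visible objects.} Consider any moment of any computation, successful or
not. Outside $\id{gen}$, only the work heap and $m$ empty mailboxes can be visible.
Otherwise let $h,d,e$ be the lists of the innermost active call of $\id{gen}$. Every
variable other than a work variable is $\nil$ or holds one of these at most $3m$
mailboxes. An empty mailbox reaches only later mailboxes of its list, which are
also empty.

It remains to consider filled mailboxes. A filled mailbox has been removed from its
list. Activation $S_0$ never holds one: it holds the $h$-list only before that list
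is filled, and it clears $y$ before the $e$-list is filled. So a filled mailbox is
visible only through $t$ during $\id{post}$, or through $x$ or $y$ just after some
$S_i$ resumes. Hence at most two attached blocks are visible. Together with the
work heap this makes $O(k)+3m+2k=O(k)$ objects.

\emph{Cut points.} Local variables and frames hold only mailboxes. A block is
detached from its mailbox before the first call after it enters the work heap, and
it leaves the work heap before the first call after it is attached. So at a call,
no local variable, frame or accessible object outside the work heap refers into the
work heap. The only other objects reachable from global variables at that moment are
empty mailboxes of $h$, $d$ and $e$. There are therefore at most $3m$ cut points.
\end{proof}

\section{Expressive power and model checking}\label{sec-mc}

We combine the two preceding sections. We first characterize the accepted
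languages, then derive the complexity of model checking, and finally compare with
the construction of~\cite{Rot12}.

\paragraph{Programs as acceptors}
The bounds now depend on the length $n$ of the input.

\begin{definition}
Functions $k,c:\mathbb N\to\mathbb N$ are \emph{constructible bounds} if
$k(n)\geq2$, $1\leq c(n)\leq k(n)$, $\sigma(k(n))=\Omega(\log n)$, and a deterministic
Turing machine computes $k(n)$ and $c(n)$ in binary from $1^n$ in work space
$O(\sigma(k(n)))$. The class $\mathrm{NVis}_F(k,c)$ consists of the languages accepted
by programs with fields $F$ that are $(O(k(n)),O(c(n)))$-bounded on all inputs of
length $n$. Each program may choose its own finite sets of variables. The class
$\mathrm{DVis}_F(k,c)$ is defined in the same way by deterministic programs.
\end{definition}

\begin{theorem}[Expressive power]\label{thm-power}
For every $F\neq\emptyset$ and all constructible bounds $k,c$,
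\[
\mathrm{NVis}_F(k,c)=\DTIME\bigl(2^{O(c\,\sigma(k))}\bigr)
\qquad\text{and}\qquad
\mathrm{DVis}_F(k,c)=\DTIME\bigl(2^{O(\sigma(k))}\bigr).
\]
\end{theorem}

\begin{proof}
Both $\poly(n)$ and the time needed to compute the bounds are $2^{O(\sigma(k))}$.
Reachability in pushdown systems is decidable in polynomial time~\cite{BEM97}. So the
inclusions from left to right follow from Theorems~\ref{thm-upper} and~\ref{thm-det}.

For the converse inclusions a program must first obtain its counters. Suppose the
bounds are computable in space $\beta\sigma(k(n))$. For $k'=2,4,8,\ldots$, simulate
that computation by Lemma~\ref{lm-tm}, abandoning it if it needs more than
$\beta\sigma(k')$ space. Stop when it finishes with $k(n)\leq k'$. This happens at
the least power of two $k'\geq k(n)$. We then convert $c(n)$ into a counter. As
$k'<2k(n)$, we may write $k$ for $k'$ from now on, and we put $b=\sigma(k)$.

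Let $A\in\DTIME(2^{O(cb)})$. For $S(n)\geq\log n$, every language in
$\DTIME(2^{O(S)})$ is accepted by an alternating Turing machine in space
$O(S)$~\cite{CKS81}. Take such a machine for $A$, with one work tape of length
$O(cb)$ and two successors for each non-halting configuration. Encode a configuration
by a bit $1$, the state, the input head position in binary, and the work tape with
the scanned cell marked. With $m=\alpha c$ for a large enough constant $\alpha$, these
codes can be padded to messages. Let $z^*$ encode the initial configuration. The
checker accepts $(u,v,z)$ if $z$ encodes a configuration and one of the following
holds:
\begin{itemize}
\item its state is accepting;
\item its state is existential, and $u$ encodes one of its successors;
\item its state is universal, and $u$ and $v$ encode its two successors.
\end{itemize}
This can be tested in one simultaneous pass over the three codes. The checker stores
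the states and input head positions, looks up the scanned input symbol, and compares
the work tapes through a window of constant size. Including the current blocks, it
needs $O(b+\log n+\log(mb))=O(b)$ bits. The nonzero derivable messages are exactly the
codes of configurations that have a finite accepting computation tree within the
space bound. So $z^*$ is derivable if and only if $w\in A$, and
$A\in\mathrm{NVis}_F(k,c)$ by Lemma~\ref{lm-gen}.

Now let $A\in\DTIME(2^{O(b)})$. We use the familiar recursive evaluation of a
computation table. Take a deterministic one-tape machine for $A$ that halts within
$T=2^{O(b)}$ steps with its head on cell $0$, and then stays there. Let
$\id{cell}(\tau,i)$ be the symbol in cell $i$ at time $\tau$, together with the state
if the head is on that cell. For $\tau=0$ it is read off the input. For $\tau>0$ it is
determined by the three values $\id{cell}(\tau-1,j)$ with $|j-i|\leq1$. A recursive
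procedure keeps $\tau$ and $i$ on the tape of Lemma~\ref{lm-tm}, changing them before
each recursive call and restoring them afterwards. The three results range over a
fixed finite set, so it remembers them by branching in the program text. Evaluating
$\id{cell}(T,0)$ decides $A$. This program is deterministic and $O(k)$-bounded. It
uses no local variables, and so has no cut points.
\end{proof}

\begin{corollary}\label{cor-sep}
\begin{enumerate}
\item With one field and a polynomially bounded visible heap, deterministic programs
accept exactly $\mathrm P$, and nondeterministic programs exactly $\mathrm{EXPTIME}$.
\item With at least two fields and a linearly bounded visible heap, the two classes
are $\DTIME(2^{O(n\log n)})$ and $\DTIME(2^{O(n^2\log n)})$.
\item If $k,c$ and $k,c'$ are constructible bounds and $c'=o(c)$, then
$\mathrm{NVis}_F(k,c')\subsetneq\mathrm{NVis}_F(k,c)$.
\end{enumerate}
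\end{corollary}

\begin{proof}
For (1) and (2) take $c=k=n^j+2$, with all $j\geq1$ and with $j=1$ respectively. Item
(3) follows from the time hierarchy theorem.
\end{proof}

\paragraph{Model checking}
We return to programs without input. Consider LTL formulas whose atoms are
polynomial-time predicates on the visible heap up to isomorphism. The regular path
expressions of~\cite{Rot12}, evaluated on the visible heap, are of this kind. Formulas
are interpreted over the maximal paths of $\mathcal T_k(P)$, where finite paths are
extended by stuttering.

\begin{theorem}[Model checking]\label{thm-mc}
Fix $G$, $L$ and $F$.
\begin{enumerate}
\item Given $P$, $k$ and $\phi$, one can decide whether $\mathcal T_k(P)$ satisfies
$\phi$ in time $\poly(|P|)\cdot2^{O(k\sigma(k)+|\phi|)}$.
\item If $G$ and $L$ are large enough, there is an $\varepsilon>0$ such that no
deterministic Turing machine decides in time
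$\poly(|P|)\cdot2^{\varepsilon k\sigma(k)}$ whether a global variable $\id{done}$ is
always $\nil$. This holds even if $P$ is promised to be $k$-bounded.
\item If $G$ and $L$ are large enough and $k$ is given in unary, the problem in (2) is
$\mathrm{EXPTIME}$-complete already for $|F|=1$, although there are then only
polynomially many visible heaps.
\end{enumerate}
\end{theorem}

\begin{proof}
LTL model checking of a pushdown system takes time polynomial in the system and in
$2^{|\phi|}$~\cite{BEM97,EHRS00}. So (1) follows from Theorem~\ref{thm-upper} with
$c=k$.

For (2), the time hierarchy theorem gives a language $A$ in
$\DTIME(2^{O(n\sigma(n))})$ but not in $\DTIME(2^{n\sigma(n)})$. By
Theorem~\ref{thm-power} it is accepted by a fixed $O(n)$-bounded program. Given $w$, we
build the input into this program. The head position becomes a counter of value at
most $n+1$. The scanned symbol is found by a cascade of $n+2$ conditionals that walks
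along this counter. A new initial procedure runs the program and then executes
$\id{done}:=\new$. The result $P_w$ is computable from $w$ in polynomial time, and its
number of variables does not depend on $w$. It is $k$-bounded for $k=\alpha(n+2)$, with
$\alpha$ constant, and it violates the invariant if and only if $w\in A$. Choose
$\varepsilon$ so that $\varepsilon k\sigma(k)\leq n\sigma(n)/2$ for large $n$. An
algorithm as in (2) would decide $A$ in time $\poly(n)\cdot2^{n\sigma(n)/2}$, a
contradiction.

For (3), apply the same reduction to an $\mathrm{EXPTIME}$-complete language in
$\DTIME(2^{O(n)})$, which exists by padding. Membership follows from (1).
\end{proof}

\paragraph{Visible heaps and \cite{Rot12}}
Two measures of heap size occur in~\cite{Rot12}. Its introduction and its definition of
a $k$-bounded heap count the objects reachable from program variables, and we have
adopted this measure. The out-of-bound rule of its pushdown system also counts the
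objects reachable from cut point variables. If the second quantity is bounded,
no pruning is needed to obtain a finite system, and nothing here contradicts that.

The two measures are, however, not interchangeable. In Example~\ref{ex-unbounded} the
first is $2$ and the second is unbounded, so the out-of-bound rule fires whatever bound
is chosen. Theorem~\ref{thm-upper} provides a finite and precise abstraction for the
first measure. Corollary~\ref{cor-objects} shows that, with two fields, no choice of
renaming or cleaning rules achieves this with heaps of $o(k^2)$ objects. It likewise
shows that an elimination of fields in the spirit of~\cite{RBB13} needs
$\Omega(k^2)$ variables, if $k$ bounds the first measure and the resulting program has
size $2^{O(k\log k)}$.

\section{Conclusions}\label{sec-concl}

A recursive program with $k$ visible objects and $c\geq1$ cut points per call sees
$\Theta(\sigma(k))$ bits at a time. If it is nondeterministic, it can nevertheless
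compute with $\Theta(c\,\sigma(k))$ bits, and no more. This quantity determines, up to a
constant factor in the exponent, the worst-case size of a pushdown abstraction and the
class of accepted languages. For $c=k$ it also determines the cost of linear-time model
checking. Deterministic programs accept no additional languages by using cut points.

\paragraph{Future work}
We have treated sequential programs only. It remains to determine how hidden data
affects the cost of the context-bounded analysis of~\cite{BFQ07}. Since
Theorem~\ref{thm-upper} gives a bisimulation, it also applies to branching-time logics,
for which we have not proved matching lower bounds.

\begin{thebibliography}{99}

\bibitem{Bon06} G. Bonfante.
Some programming languages for LOGSPACE and PTIME. In \emph{AMAST 2006}.

\bibitem{BEM97} A. Bouajjani, J. Esparza and O. Maler.
Reachability analysis of pushdown automata: application to model-checking.
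In \emph{CONCUR 1997}.

\bibitem{BFQ07} A. Bouajjani, S. Fratani and S. Qadeer.
Context-bounded analysis of multithreaded programs with dynamic linked structures.
In \emph{CAV 2007}.

\bibitem{CKS81} A. K. Chandra, D. C. Kozen and L. J. Stockmeyer.
Alternation. \emph{Journal of the ACM} 28(1), 1981.

\bibitem{Cook71} S. A. Cook.
Characterizations of pushdown machines in terms of time-bounded computers.
\emph{Journal of the ACM} 18(1), 1971.

\bibitem{vEB89} P. van Emde Boas.
Space measures for storage modification machines.
\emph{Information Processing Letters} 30(2), 1989.

\bibitem{EHRS00} J. Esparza, D. Hansel, P. Rossmanith and S. Schwoon.
Efficient algorithms for model checking pushdown systems. In \emph{CAV 2000}.

\bibitem{Fil11} Y. Filmus.
Lower bounds for context-free grammars.
\emph{Information Processing Letters} 111(18), 2011.

\bibitem{GBC06} A. Gotsman, J. Berdine and B. Cook.
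Interprocedural shape analysis with separated heap abstractions.
In \emph{SAS 2006}, LNCS 4134.

\bibitem{KS17} C. Kop and J. G. Simonsen.
The power of non-determinism in higher-order implicit complexity.
In \emph{ESOP 2017}. arXiv:1701.05382.

\bibitem{KRRSWY13} J. Kreiker, T. Reps, N. Rinetzky, M. Sagiv, R. Wilhelm and E. Yahav.
Interprocedural shape analysis for effectively cutpoint-free programs.
In \emph{Programming Logics}, Springer, 2013.

\bibitem{MRT17} A. S. Murawski, S. J. Ramsay and N. Tzevelekos.
Reachability in pushdown register automata.
\emph{Journal of Computer and System Sciences} 87, 2017.

\bibitem{RBRSW05} N. Rinetzky, J. Bauer, T. Reps, M. Sagiv and R. Wilhelm.
A semantics for procedure local heaps and its abstractions. In \emph{POPL 2005}.

\bibitem{Rot12} J. Rot, I. M. As\u{a}voae, F. S. de Boer, M. M. Bonsangue and D. Lucanu.
Interacting via the heap in the presence of recursion.
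In \emph{ICE 2012}. arXiv:1212.3879.

\bibitem{RBB13} J. Rot, F. S. de Boer and M. M. Bonsangue.
Unbounded allocation in bounded heaps. In \emph{FSEN 2013}, LNCS 8161.

\end{thebibliography}

\end{document}
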